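\documentclass{amsart}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dev}{\operatorname{dev}}
\newcommand{\pk}[1]{\|#1\|_{\infty}}
\newcommand{\as}[1]{\|#1\|_{\mathrm a}}

\begin{document}

\title{Optimal robust synthesis for disturbances of unknown magnitude}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A controller is robust if its deviation from the specification is bounded by a function, the \emph{gain}, of the disturbance that actually occurs. Majumdar, Render and Tabuada gave sufficient Lyapunov conditions for such bounds on metric automata. For finite metric automata with parity objectives we give a condition that is necessary and sufficient, for every monotone gain and without their connectedness and separation hypotheses. The gain may depend on the largest disturbance that ever occurs (a peak gain), on the largest one that recurs (an asymptotic gain), or on both.

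With $2k$ colours and $m$ levels of recurring disturbance, synthesis reduces to one parity game of size polynomial in the input and in $\binom{m+k-1}{k}$. The recent polynomial time algorithms for parity games then yield optimal peak gains in polynomial time, and optimal asymptotic gains in polynomial time for each fixed $k$. The binomial coefficient is the exact worst case memory for asymptotic gains. The general problem is coNP-complete, and under the exponential time hypothesis the exponent of our running time is optimal up to a constant factor. For B\"uchi objectives, with performance measured in the worst case over initial states, a single strategy of polynomial size is optimal for all disturbance magnitudes and all separations between transient faults at once.
\end{abstract}

\maketitle

\section{Introduction}

The designer of a reactive system rarely knows how large the disturbances acting on it will be. A controller tuned to the worst conceivable disturbance may be needlessly inaccurate in ordinary operation, and one tuned to ordinary operation may fail badly outside it. One would like a single controller whose error is as small as possible in relation to the disturbance it meets, and which regains its accuracy when that disturbance subsides.

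Majumdar, Render and Tabuada \cite{MRT} introduced \emph{metric automata} as a setting for such questions. They call a strategy $\sigma$-robust if it wins in the absence of disturbances and, under disturbances bounded by $\overline\gamma$, wins after the accepting sets are enlarged by $\sigma\overline\gamma$. Their central result states that the memoryless strategy induced by a control Lyapunov function with Lipschitz constant $K$ and decrease rate $f$ is $\sigma$-robust for $\sigma=f^{-1}(K\overline\gamma)/\overline\gamma$ \cite[Theorems 3.2 and 5.10]{MRT}. They accompany it with fixed point procedures for optimizing $\sigma$ under one given disturbance bound. The result assumes that accepting states can be reached from everywhere and, for parity objectives, that the enlarged sets meet no other coloured state. It can also be far from optimal: on an automaton with four states, every memoryless strategy misses the best $\sigma$ by an arbitrarily large factor (Example~\ref{ex}).

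We replace this sufficient condition by an exact one, for a more general requirement. Let $\dev(\tau)$ be the deviation of a trace $\tau$ from the specification, $\pk\tau$ its largest disturbance, and $\as\tau$ the largest disturbance occurring infinitely often on it. Given a monotone function $g$, we ask for one strategy all of whose outcomes satisfy
\begin{equation}\label{gain}
\dev(\tau)\le g(\pk\tau,\as\tau).
\end{equation}
Dependence on the first argument expresses graceful degradation, and includes $\sigma$-robustness. Dependence on the second expresses recovery. Suppose that the automaton is finite, that the objective has $2k$ colours, and that $g$ takes at most $m$ values once its first argument is fixed. Put
\[
B(m,k)=\binom{m+k-1}{k}\le\min\{m^k,(k+1)^{m-1}\}.
\]
We obtain three results.

First, \eqref{gain} can be enforced if and only if there is a control Lyapunov function indexed by a suitable finite memory. Such a function, and a strategy, can be found in time polynomial in the input and $B(m,k)$ (Theorem~\ref{main}). The time bound uses the recent polynomial time solution of parity games. No connectedness or separation is assumed. The nominal system may contain an adversary, an extension left open in \cite[Section 7]{MRT}.

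Second, the factor $B(m,k)$ is unavoidable. It is exactly the worst case memory for gains of $\as\tau$ alone (Theorem~\ref{memory}). The best linear gain of this kind is coNP-hard to approximate within any constant factor, and under the exponential time hypothesis our exponents have the right order (Theorem~\ref{hard}). These lower bounds hold in the original model of \cite{MRT}.

Third, for B\"uchi objectives and in the worst case over initial states, ignorance of the disturbance costs nothing. One strategy matches every strategy that is told in advance both the size of the persistent disturbance and the spacing of larger transient faults (Theorem~\ref{faults}).

\smallskip
\noindent\textbf{Related work.}
Asymptotic gains come from the theory of input-to-state stability \cite{SW}. Discrete notions of gain that relate environment errors to system errors appear in \cite{Bloem09,RT}. Violated liveness assumptions are traded against guarantees in \cite{Bloem10,KMS}. The closest work on optimal gains is that of Apaza-Perez and Girard \cite{AG}, who bound the distance to a target set in terms of the disturbances in a bounded past window. Their synthesis method is optimal when a condition checked afterwards holds. Our requirement has no window, and we treat all parity objectives exactly.

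Neider, Weinert and Zimmermann \cite{NWZ} compute strategies for parity games that withstand as many disturbances as possible. There disturbances have no magnitude and the objective is not relaxed. Intermittent violations of assumptions are studied in \cite{ET}. Multi-tier control \cite{DIppolito} falls back to a weaker goal when a stronger assumption fails. Our handling of $\pk\tau$ is that idea, and the new difficulty lies in $\as\tau$, which no finite history reveals.

Several of our tools are classical. The monitor in Section~\ref{sec:omega} specializes the Zielonka tree construction \cite{Zielonka,DJW}, and our Lyapunov functions are progress measures \cite{Jurdzinski} on the product with it. The memory lower bound follows the method of Dziembowski, Jurdzi\'nski and Walukiewicz \cite{DJW}. The hardness proof adapts the clause and literal games used for Streett and generalized parity objectives \cite{EJ88,CHP}; factors of binomial type also occur in the algorithms of \cite{CHP}.

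\section{Preliminaries}\label{sec:prelim}

A \emph{metric automaton} $A=((Q,d),q_0,\Sigma,X,X_0,\delta)$ has a metric space $(Q,d)$ of states, an initial state $q_0$, system inputs $\Sigma$, environment inputs $X$, a nonempty set $X_0\subseteq X$ of \emph{nominal} environment inputs, and a map $\delta:Q\times\Sigma\times X\to Q$. The model of \cite{MRT} has $X_0=\{\epsilon\}$. A larger $X_0$ represents an adversary whose moves do not count as disturbances. Throughout, all these sets are finite and explicitly listed, and distances are rationals written in binary.

A \emph{transition} is a triple $t=(q,a,q')$ with $q'=\delta(q,a,x)$ for some $x\in X$. Its \emph{magnitude} is
\[
e(t)=\min_{x\in X_0}d\bigl(q',\delta(q,a,x)\bigr).
\]
Let $\Gamma$ be the set of magnitudes. It contains $0$, and to avoid trivialities we suppose $\Gamma\ne\{0\}$. A \emph{trace} $\tau=t_0t_1\ldots$ is an infinite sequence of consecutive transitions, and
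\[
\pk\tau=\max_n e(t_n),\qquad \as\tau=\limsup_n e(t_n).
\]

A \emph{strategy} chooses an input after each finite history. Its \emph{outcomes} are the traces that follow its choices; they start at $q_0$ unless we say otherwise. A strategy with \emph{memory} $M$ is given by an initial element of $M$, a choice function $Q\times M\to\Sigma$, and a rule updating the element of $M$ after each transition. It is \emph{memoryless} if $|M|=1$. We do not need nondeterministic strategies, since resolving their choices only removes outcomes.

A \emph{parity objective} is a list $F_0,\dots,F_{2k-1}$ of disjoint, possibly empty, sets covering $Q$. Write $c(q)=i$ for $q\in F_i$. A trace is \emph{accepted} under the colouring $c$ if the least colour that it visits infinitely often is even. States left uncoloured in \cite{MRT} receive colour $2k-1$. B\"uchi objectives are the case $k=1$. We regard the objective as part of $A$, and write $|A|$ for the length of the whole description.

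Order the colours from worst to best:
\[
1\prec3\prec\dots\prec 2k-1\prec 2k-2\prec\dots\prec2\prec0 .
\]
For each $i$, the set $\{0,2,\dots,2i\}$ is upward closed and the set $\{1,3,\dots,2i+1\}$ is downward closed. A trace is accepted exactly when, for every $i$, infinitely many visits to the second set imply infinitely many visits to the first. Improving colours therefore preserves acceptance.

We consider two ways to relax $c$ by a radius $r\ge0$.
\begin{itemize}
\item \emph{Inflation}: $c_r(q)$ is the numerically least element of $\{c(q)\}\cup\{2i: d(q,F_{2i})\le r\}$. This is the relaxation of \cite{MRT}, extended to overlapping sets.
\item \emph{Ball relaxation}: $c_r(q)$ is the $\prec$-best colour of a state within distance $r$ of $q$.
\end{itemize}
All our results hold for either choice. Put $c_\infty\equiv0$. In both cases $c_0=c$, and $c_r(q)\preceq c_{r'}(q)$ for $r\le r'$. The \emph{deviation} $\dev(\tau)$ is the least $r$ such that $\tau$ is accepted under $c_r$. It is a value of $d$ or $\infty$, and $\dev(\tau)\le r$ if and only if $\tau$ is accepted under $c_r$.

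For a B\"uchi objective, the deviation is the lower limit of the distance to $F_0$. With the ball relaxation it is the uniform distance to the set of accepted state sequences. In particular, for ``eventually always $F$'' it is then the upper limit of the distance to $F$.

\begin{definition}
A \emph{gain} is a map $g:\Gamma\times\Gamma\to\mathbb Q_{\ge0}\cup\{\infty\}$ that is nondecreasing in each argument. A strategy \emph{achieves} $g$ if all its outcomes satisfy \eqref{gain}. We call $g$ a \emph{peak gain} if it depends only on its first argument, and an \emph{asymptotic gain} if it depends only on its second. The gains $g(u,v)=\sigma u$ and $g(u,v)=\sigma v$ have \emph{peak slope} and \emph{asymptotic slope} $\sigma$, respectively.

The functions $g(u,\cdot)$ are the \emph{sections} of $g$. We write $h$ for the number of distinct sections, and $m$ for the largest number of distinct values taken by one section.
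\end{definition}

Thus $h,m\le|\Gamma|$. Peak gains have $m=1$ and asymptotic gains have $h=1$. Given a bound $\overline\gamma$ on the magnitudes, a strategy is $\sigma$-robust in the sense of \cite{MRT} when it achieves, for inflation, the peak gain equal to $0$ at $u=0$ and to $\sigma\overline\gamma$ at $u>0$.

\begin{example}\label{ex}
Let $Q=\{0,1,L,L+1\}\subseteq\mathbb R$ with $L\ge2$, initial state $L$ and B\"uchi set $\{0\}$. At $L$, input $a$ leads nominally to $L+1$, but a disturbance of magnitude $\overline\gamma=1$ can keep the system at $L$. Input $b$ leads to $1$. The remaining moves are $L+1\to0$, $0\to L$ and $1\to L$, and there are no other disturbances.

A nominally winning memoryless strategy must choose $a$ at $L$, so the environment can hold it there forever. It is not $\sigma$-robust for any $\sigma<L$. The strategy that alternates $a$ and $b$ on successive visits to $L$ always visits $1$ infinitely often, and it visits $0$ infinitely often if the disturbances cease. It is $1$-robust, and achieves asymptotic slope $1$.
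\end{example}

We use the following known facts about two-player games on finite graphs.

\begin{theorem}\label{known}
\begin{enumerate}
\item[(i)] A player who wins a parity game from a vertex has a memoryless winning strategy from it \cite{EJ91,Zielonka}.
\item[(ii)] The winning regions of a parity game, and memoryless winning strategies, can be computed in deterministic polynomial time \cite[Theorem 1]{Comin}.
\item[(iii)] A Streett objective is a conjunction of conditions ``if $U$ is visited infinitely often then so is $V$''. Deciding whether a player can enforce a given Streett objective is in coNP \cite{EJ88}.
\end{enumerate}
\end{theorem}

Part (ii) dates from 2026; the cited preprint refines an algorithm due to OpenAI. We use it only for the running times in Section~\ref{sec:omega}. Using \cite{Calude} instead would replace ``polynomial'' by ``quasi-polynomial'' in those bounds.

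\section{Omega-regular objectives}\label{sec:omega}

The parity condition that a trace must meet in \eqref{gain} depends on $\as\tau$, which the controller never learns. We first build a deterministic monitor that tests the condition without this knowledge. We then derive Lyapunov functions and optimal strategies from it.

\subsection{Staircases}

Fix $m,k\ge1$. A \emph{label} is a tuple $(\ell;b_1,\dots,b_m)$ consisting of a level $\ell\in\{1,\dots,m\}$ and colours $b_1\preceq\dots\preceq b_m$. For an infinite sequence of labels, let $\ell^*$ be the largest level that occurs infinitely often. The sequence is \emph{good} if the least value taken infinitely often by its component $b_{\ell^*}$ is even.

A \emph{cell} is a pair $(j,i)$ with row $1\le j\le m$ and column $0\le i<k$. Its \emph{successors} are those of $(j-1,i)$ and $(j,i+1)$ that are cells. A \emph{staircase} $P=(P_0,P_1,\ldots)$ is a sequence of cells that starts anywhere in column $0$, proceeds by successors, and ends at $(1,k-1)$. It has at most $m+k-1$ cells. Let $x_i$ be the row in which it enters column $i$. This identifies staircases with sequences
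\[
m\ge x_0\ge x_1\ge\dots\ge x_{k-1}\ge1,
\]
so there are $B(m,k)$ of them.

A label \emph{touches} the cell $(j,i)$ if $\ell>j$ or $b_j\le2i+1$. It \emph{clears} the cell if $\ell>j$ or $b_j\in\{0,2,\dots,2i\}$. It \emph{blocks} the cell if it touches it without clearing it, in which case $b_j\in\{1,3,\dots,2i+1\}$. Every label touches $(1,k-1)$.

The states of the monitor are the staircases. On reading a label in state $P$, it finds the first cell $P_n$ that the label touches.
\begin{itemize}
\item If $P_n$ is blocked, it outputs $2n+1$ and keeps $P$.
\item If $P_n$ is cleared, it outputs $2n$, keeps $P_0,\dots,P_{n-1}$, and replaces $P_n$ by the next \emph{candidate} in a fixed cyclic order. The candidates are the cells of column $0$ if $n=0$, and the successors of $P_{n-1}$ otherwise. It then completes the result to a staircase in any fixed way.
\end{itemize}

\begin{proposition}\label{monitor}
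From any initial staircase, a sequence of labels is good if and only if the least output produced infinitely often is even.
\end{proposition}

\begin{proof}
Let this output be $2n$ or $2n+1$. Discard a finite prefix, so that no smaller output occurs and $\ell\le\ell^*$ always. The cells $P_0,\dots,P_{n-1}$ are now never changed and never touched.

Suppose that the output is $2n+1$. Then $P_n=(j,i)$ is constant, is never cleared, and is blocked infinitely often. Hence $\ell^*\le j$. Moreover $b_j$ never lies in $\{0,2,\dots,2i\}$, and infinitely often lies in $\{1,3,\dots,2i+1\}$. Since $b_{\ell^*}\preceq b_j$, both statements also hold for $b_{\ell^*}$. The sequence is not good.

Suppose that the output is $2n$. The cell $P_n$ advances in its cyclic order at each such output and is unchanged otherwise. So every candidate is cleared infinitely often. If $n=0$, this applies to $(\ell^*,0)$. Then $b_{\ell^*}=0$ infinitely often, and the sequence is good.

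If $n>0$, write $P_{n-1}=(j,i)$. This cell is never touched, so $\ell^*\le j$ and always $b_j>2i+1$. In particular $i<k-1$. If $\ell^*<j$, then $(j-1,i)$ is a candidate. A label clearing it has $b_{j-1}\in\{0,2,\dots,2i\}$, hence $b_j\in\{0,2,\dots,2i\}$, a contradiction. Thus $\ell^*=j$. The candidate $(j,i+1)$ is cleared infinitely often, which forces $b_j=2i+2$ infinitely often. No smaller value of $b_j$ occurs, so the sequence is good.
\end{proof}

\subsection{Control Lyapunov functions}

Fix a gain $g$. Its sections form a chain under the pointwise order. For a section $\varphi$, let $r_1<\dots<r_{m_\varphi}$ be its values. Let $M$ be the set of pairs $\mu=(\varphi,P)$, where $P$ is a staircase with parameters $m_\varphi,k$. Then $|M|\le hB(m,k)$. Choose $\mu_0\in M$ with section $g(0,\cdot)$.

For $\mu=(\varphi,P)$ and a transition $t=(q,a,q')$, define the next memory state $\mu t$ and an output $\pi(\mu,t)$ as follows.
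\begin{itemize}
\item If $g(e(t),\cdot)$ is strictly above $\varphi$ in the chain, adopt it as the new section, with any fixed staircase, and output $0$.
\item Otherwise keep $\varphi$ and perform one step of the monitor on the label
\[
\bigl(\ell;\,c_{r_1}(q),\dots,c_{r_{m_\varphi}}(q)\bigr),\qquad\text{where } r_\ell=\varphi(e(t)).
\]
\end{itemize}
Along a trace $\tau$, starting from $\mu_0$, the section eventually equals $\varphi=g(\pk\tau,\cdot)$. As $\varphi$ is nondecreasing, $r_{\ell^*}=\varphi(\as\tau)$. Proposition~\ref{monitor} therefore gives
\begin{equation}\label{equiv}
\tau\text{ satisfies \eqref{gain}}\iff\text{the least output recurring along $\tau$ is even.}
\end{equation}

\begin{definition}\label{clf}
A \emph{control Lyapunov function for $g$} is a map $R=(R_0,\dots,R_{m+k-2}):W\to\mathbb N^{m+k-1}$, where $(q_0,\mu_0)\in W\subseteq Q\times M$, with the following property. For each $(q,\mu)\in W$ there is an input $a$ such that every transition $t=(q,a,q')$ satisfies $(q',\mu t)\in W$ and
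\begin{equation}\label{decrease}
R_n(q',\mu t)-R_n(q,\mu)\le
\begin{cases}
0&\text{if }2n+1<\pi(\mu,t),\\
-1&\text{if }2n+1=\pi(\mu,t).
\end{cases}
\end{equation}
A strategy with memory $M$ that chooses such inputs is \emph{induced} by $R$.
\end{definition}

\begin{theorem}\label{main}
Let $A$ be a finite metric automaton with colours $0,\dots,2k-1$, and let $g$ be a gain with parameters $h,m$. The following are equivalent.
\begin{enumerate}
\item[(i)] Some strategy achieves $g$.
\item[(ii)] There is a control Lyapunov function for $g$.
\item[(iii)] Some strategy with at most $hB(m,k)$ memory states achieves $g$.
\end{enumerate}
In time polynomial in $|A|$, the size of $g$ and $B(m,k)$, one can decide these statements and, if they hold, construct the function and the strategy. In particular, the time is polynomial for all peak gains, and whenever $m$ or $k$ is bounded.
\end{theorem}

\begin{proof}
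Assume (ii), and consider an outcome of an induced strategy. Together with its memory states it stays in $W$. If its least recurring output were $2n+1$, then by \eqref{decrease} the natural number $R_n$ would eventually never increase, and would decrease infinitely often. This is impossible, so \eqref{equiv} gives (iii). Clearly (iii) implies (i).

Next consider the following parity game. At $(q,\mu)$ the system chooses $a$. The environment chooses a transition $t=(q,a,q')$, and the play passes through a vertex of priority $\pi(\mu,t)$ to $(q',\mu t)$. All other vertices have priority $2(m+k)$, which exceeds every output. If $A$ has $T$ transitions, the game has size $O(T|M|)$. The memory state is determined by the history. So by \eqref{equiv}, statement (i) holds exactly when the system wins from $(q_0,\mu_0)$.

In that case fix a memoryless winning strategy in the game, and let $W$ be the set of pairs $(q,\mu)$ reachable under it. Consider the finite paths from $(q,\mu)\in W$ that follow this strategy and have no output below $2n+1$, including the empty path. Define $R_n(q,\mu)$ as the largest number of outputs $2n+1$ on such a path. This number is at most $|W|$. Otherwise two of these outputs would be produced from the same pair, giving a reachable cycle with least output $2n+1$, and hence a losing play.

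Let $t=(q,a,q')$ follow the strategy from $(q,\mu)$, with $\pi(\mu,t)\ge2n+1$. Prefixing $t$ to a path that attains $R_n(q',\mu t)$ proves \eqref{decrease}. Thus (i) implies (ii).

Finally, the game can be built and, by Theorem~\ref{known}(ii), solved within the stated time. Each $R_n$ is found by a longest path computation in a graph without positive cycles.
\end{proof}

\smallskip
\noindent\textbf{Comparison with existing work.}
For a B\"uchi objective and an asymptotic gain, a staircase is just a level $j$, and the only outputs are $0$ and $1$. Definition~\ref{clf} then asks for one scalar function per level. The $j$th function must decrease on transitions $t$ with $g(e(t))\le r_j$ that start farther than $r_j$ from $F_0$. In \cite{MRT} a single Lipschitz function, and a single choice of input at each state, must serve every level. Example~\ref{ex} shows that this restriction can cost an unbounded factor. Theorem~\ref{main} shows that the indexed functions lose nothing, even against strategies with infinite memory.

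\subsection{Optimal gains}

A pointwise least achievable gain need not exist. For instance, make the choice between the two routes of Example~\ref{ex} irreversible. The system can then have deviation $0$ at magnitude $0$, or deviation $1$ at magnitude $1$, but not both. We therefore minimize the slope, or minimize the gain lexicographically, giving priority to small magnitudes. A lexicographic minimum cannot be improved at one magnitude without being worsened at another.

\begin{corollary}\label{opt}
For finite metric automata with parity objectives, each of the following can be computed together with a strategy achieving it, or be found not to exist. Optimality is over all strategies.
\begin{enumerate}
\item[(i)] In polynomial time: the least peak slope, and the lexicographically least achievable peak gain.
\item[(ii)] In polynomial time: the least $\sigma$ admitting a $\sigma$-robust strategy. Two memory states suffice. The same holds, with $k+1$ memory states, if every outcome with finitely many disturbances must also have deviation $0$.
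\item[(iii)] In time $|A|^{O(\min\{k,|\Gamma|\})}$: the least asymptotic slope, and the lexicographically least achievable asymptotic gain.
\item[(iv)] For fixed rational $\eta>0$, in time $|A|^{O(1)}(k+1)^{O(1+\log\Delta)}$: an achievable asymptotic slope at most $1+\eta$ times the least one. Here $\Delta$ is the ratio of the largest to the smallest positive magnitude.
\end{enumerate}
\end{corollary}

\begin{proof}
A finite deviation is a value of $d$. Hence an achievable slope remains achievable when rounded down to the nearest ratio $d(q,q')/\gamma$ with $0<\gamma\in\Gamma$. Test each such ratio by Theorem~\ref{main}.

Likewise, the finite values of a gain may be rounded down to values of $d$. To minimize lexicographically, treat the magnitudes in increasing order. At each one choose the least value, not below the previous value, for which the gain is achievable with all later values equal to $\infty$. Both procedures use polynomially many tests. This proves (i) and (iii).

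For (ii), test the gains equal to $0$ at magnitude $0$ and to a fixed value of $d$ elsewhere. As peak gains they have $h\le2$ and $m=1$. As asymptotic gains they have $h=1$ and $m\le2$, and $B(2,k)=k+1$.

For (iv), split the positive magnitudes greedily into consecutive groups, in each of which the largest element is at most $1+\eta$ times the smallest. There are at most $1+\log_{1+\eta}\Delta$ groups. Let $\hat v$ be the largest element of the group of $v$, and put $\hat0=0$. Find as above the least $\sigma$ for which the asymptotic gain $v\mapsto\sigma\hat v$ is achievable. These gains have $m\le2+\log_{1+\eta}\Delta$, which gives the time bound. Since $v\le\hat v\le(1+\eta)v$, the number $\sigma$ is at most the least asymptotic slope, and its strategy achieves slope $(1+\eta)\sigma$.
\end{proof}

The other two objectives considered in \cite{MRT} lead to B\"uchi games of polynomial size, for every gain. For reachability of $F$, the deviation is the least distance to $F$ along the trace. Store the least distance seen so far, let $c_r$ be $0$ when it is at most $r$ and $1$ otherwise, and use the construction with $k=1$.

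For generalized B\"uchi sets $G_1,\dots,G_s$, the deviation is the largest of the $s$ B\"uchi deviations. Replace the staircase by a cyclic counter over pairs $(j,i)$, which advances when $\ell>j$ or $d(q,G_i)\le r_j$. It advances infinitely often exactly when all $s$ deviations are at most $r_{\ell^*}$.

\section{Lower bounds}\label{sec:lower}

One construction gives the lower bounds for both memory and time. In it, the environment defeats the system by acting consistently with a single staircase.

Fix $m\ge2$, $k\ge1$ and an integer $\lambda\ge2$. Put $\gamma_j=\lambda^{j-1}$ for $1\le j\le m+1$. A \emph{literal} is a statement $[x_i>j]$ or $[x_i\le j]$ about a staircase, with $0\le i<k$ and $1\le j<m$. A \emph{menu} is a nonempty set of literals, a \emph{clause} is a nonempty set of menus, and a \emph{formula} $\Phi$ is a nonempty set of clauses. A staircase \emph{satisfies} $\Phi$ if every clause contains a menu all of whose literals are true.

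The automaton $A_\Phi$ has states $q_0$ and $\top$; states $z_C$ and $v_{C,D}$ for $D\in C\in\Phi$; and states $w_\theta,y_\theta,z_\theta$ for each literal $\theta$ occurring in $\Phi$. Below, $i$ and $j$ denote the indices of $\theta$.
\begin{itemize}
\item \emph{Metric.} Each set $\{z_C\}\cup\{v_{C,D}:D\in C\}$ is a cluster of diameter $\gamma_1$. Each $\{y_\theta,z_\theta\}$ is a cluster of diameter $\gamma_{j+1}$. The other states form singleton clusters. Distinct states of a cluster are at distance equal to its diameter, and states of different clusters are at distance $\gamma_{m+1}$. This is an ultrametric.
\item \emph{Nominal moves.} At $q_0$ the system selects a clause $C$ and moves to $z_C$. At $v_{C,D}$ it selects $\theta\in D$ and moves to $w_\theta$. From $w_\theta$ the move is to $z_\theta$ if $\theta=[x_i>j]$, and to $y_\theta$ if $\theta=[x_i\le j]$. Each $y_\theta$ leads to $q_0$. All $z$-states and $\top$ lead to $\top$. Unused inputs duplicate one of the listed moves.
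\item \emph{Disturbances.} The environment may replace the nominal successor by any state within distance $\gamma_m$ of it, that is, by any state of its cluster.
\item \emph{Colours.} We set $c(\top)=0$ and $c(w_\theta)=2i+1$, and $c(z_\theta)=2i$ if $\theta=[x_i\le j]$. The other states are uncoloured, so they count as $2k-1$.
\end{itemize}
Here $X_0=\{\epsilon\}$, every state is reachable, and $\top$ is nominally reachable from every state. Inflation by a radius up to $\gamma_m$ adds only uncoloured states to the even sets. The construction thus needs none of the extra generality of Section~\ref{sec:prelim}.

Call a trace \emph{bad} if $\dev(\tau)>\as\tau$. A trace that visits a $z$-state has deviation $0$. Every other trace from $q_0$ consists of \emph{rounds} $q_0\,v_{C,D}\,w_\theta\,y_\theta$, and we call it \emph{regular}. In each round the system selects a clause, the environment a menu, and the system a literal. The environment can always complete the round.

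For $r\le\gamma_m$, either relaxation changes at most one colour in a round: $y_\theta$ receives colour $2i$ when $\theta=[x_i\le j]$ and $r\ge\gamma_{j+1}$. For $r=\gamma_{m+1}$ all colours become $0$. Hence a regular trace has
\begin{equation}\label{values}
\as\tau\in\{\gamma_1,\dots,\gamma_m\},\qquad \dev(\tau)\in\{\gamma_2,\dots,\gamma_{m+1}\}.
\end{equation}
In particular, every bad trace has $\dev(\tau)\ge\lambda\as\tau>0$.

\begin{proposition}\label{formula}
\begin{enumerate}
\item[(i)] A regular trace is bad if all its literals are true at one staircase. Hence, if $\Phi$ is satisfiable, no asymptotic slope below $\lambda$ is achievable in $A_\Phi$.
\item[(ii)] If $\Phi$ is unsatisfiable, asymptotic slope $1$ is achievable in $A_\Phi$.
\end{enumerate}
\end{proposition}

\begin{proof}
Give each round a label: $\gamma_\ell$ is its largest magnitude, and $b_{j'}$ is its numerically least colour under $c_{\gamma_{j'}}$. A regular trace is bad exactly when its sequence of labels is not good.

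We claim that the monitor, in state $P$, gives an odd output on the label of a round if and only if the literal $\theta$ of that round is true at $P$. Note that the cells of $P$ before $(x_i,i)$ lie in columns less than $i$ and in rows at least $x_i$.

If $\theta=[x_i>j]$, then $\ell=j+1$ and every $b_{j'}$ equals $2i+1$. No cell before $(x_i,i)$ is blocked. If $x_i>j$, none of them is cleared either, and $(x_i,i)$ is blocked, so the output is odd. If $x_i\le j$, then $(x_i,i)$ is cleared, so the output is even.

If $\theta=[x_i\le j]$, then $\ell=1$, and $b_{j'}$ equals $2i+1$ for $j'\le j$ and $2i$ for $j'>j$. No cell before $(x_i,i)$ is touched. That cell is blocked if $x_i\le j$, and cleared otherwise. The claim follows.

For (i), start the monitor at the given staircase. It never moves and gives only odd outputs, so the trace is bad by Proposition~\ref{monitor}. If $P$ satisfies $\Phi$, the environment forces such a trace by always choosing a menu whose literals are true at $P$.

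For (ii), the system runs the monitor on the labels of the rounds. In state $P$ it selects a clause in which every menu contains a literal false at $P$. It then selects such a literal from the menu offered. On a regular outcome all outputs are even. So no outcome is bad.
\end{proof}

\begin{theorem}\label{memory}
For all integers $m\ge2$, $k\ge1$ and $\lambda\ge2$, there are a metric automaton with $X_0=\{\epsilon\}$, $O(mk)$ states and colours $0,\dots,2k-1$, and an asymptotic gain $g(v)\le v$ with $m$ values, such that the least memory needed to achieve $g$ is exactly $B(m,k)$. A strategy with less memory achieves no asymptotic slope below $\lambda$.
\end{theorem}

\begin{proof}
Let $\Phi$ have a single clause, consisting of the $k(m-1)$ menus $\{[x_i>j],[x_i\le j]\}$. It is unsatisfiable, so some strategy in $A_\Phi$ has no bad outcome. Let $g(v)=0$ for $v\le1$ and $g(v)=v$ otherwise. This gain takes $m$ values on $\Gamma=\{0,\gamma_1,\dots,\gamma_m\}$. By \eqref{values} no deviation lies in $(0,1]$, so that strategy achieves $g$. By Theorem~\ref{main}, $B(m,k)$ memory states suffice.

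Conversely, take a finite memory strategy achieving a slope below $\lambda$. It has no bad outcome. Let $M_0$ be the set of memory states it can hold at $q_0$ after finitely many rounds. Each $\mu\in M_0$ determines the literal with which it answers each menu.

Fix a staircase $P$. Suppose that every $\mu\in M_0$ answered some menu with a literal true at $P$. The environment could then offer such a menu in every round, producing a bad outcome by Proposition~\ref{formula}(i). So some $\mu_P\in M_0$ answers every menu with the literal that is false at $P$. These answers determine the truth value at $P$ of every $[x_i>j]$, and hence determine $P$. The map $P\mapsto\mu_P$ is injective, and $|M_0|\ge B(m,k)$.
\end{proof}

The \emph{exponential time hypothesis} (ETH) asserts that, for some $\varepsilon_0>0$, satisfiability of 3-CNF formulas in $\nu$ variables cannot be decided in time $O(2^{\varepsilon_0\nu})$ \cite{IP}. Let $\mathrm{Gap}_\lambda$ be the following problem, for automata with $X_0=\{\epsilon\}$: distinguish those in which asymptotic slope $1$ is achievable from those in which no asymptotic slope below $\lambda$ is achievable.

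\begin{theorem}\label{hard}
Fix an integer $\lambda\ge2$.
\begin{enumerate}
\item[(i)] Deciding whether a given gain is achievable is coNP-complete, and $\mathrm{Gap}_\lambda$ is coNP-hard.
\item[(ii)] Under ETH there is $\alpha>0$ such that, for every fixed integer $p\ge1/\alpha$, $\mathrm{Gap}_\lambda$ has no $O(|A|^{\alpha p})$ time algorithm on automata with $k=p$, and none on automata with $|\Gamma|\le p+2$.
\item[(iii)] Under ETH, $\mathrm{Gap}_\lambda$ has no $|A|^{o(\log|A|)}$ time algorithm on automata with $\Delta\le|A|$.
\end{enumerate}
\end{theorem}

\begin{proof}
For membership in coNP, observe that a sequence of labels fails to be good exactly when some cell is blocked infinitely often and cleared only finitely often. One direction is the argument for the odd case of Proposition~\ref{monitor}. For the other, take the cell $(\ell^*,i)$, where $2i+1$ is the least recurring value of $b_{\ell^*}$. Now record only the current section in the state. Requirement \eqref{gain} becomes a Streett objective with one pair for each section and cell, on a graph of polynomial size. Theorem~\ref{known}(iii) applies.

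For the lower bounds, let $\psi$ be a 3-CNF formula in $\nu$ variables, with $O(\nu^3)$ nonempty clauses. For $p\le\nu$, divide the variables into $p$ blocks of size $s=\lceil\nu/p\rceil$, adding dummy variables if necessary. Put $U=2^s$. We give two ways to obtain coordinates $\xi_1\ge\dots\ge\xi_p$ of a staircase. In both, every nonincreasing sequence in $\{1,\dots,pU\}$ occurs, and each equation $\xi_\beta=n$ with $1\le n\le pU$ is expressed by a menu.
\begin{itemize}
\item \emph{Few colours.} Take $k=p$, $m=pU$ and $\xi_\beta=x_{\beta-1}$. The menu is $\{[x_{\beta-1}>n-1],[x_{\beta-1}\le n]\}$, omitting a literal whose threshold is $0$ or $m$.
\item \emph{Few magnitudes.} Take $m=p+1$, $k=pU$ and $\xi_\beta=|\{i:x_i>\beta\}|$. By conjugation of partitions, every nonincreasing sequence in $\{0,\dots,k\}$ occurs. Since $\xi_\beta>i$ if and only if $x_i>\beta$, the menu is $\{[x_{n-1}>\beta],[x_n\le\beta]\}$, omitting the second literal if $n=k$. Here $|\Gamma|\le p+2$ and $\Delta\le\lambda^p$.
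\end{itemize}
Number the assignments to each block by $u\in\{1,\dots,U\}$. Encode assignment $u$ to block $\beta$ by the equation $\xi_\beta=(p-\beta)U+u$. For each clause of $\psi$, form a clause of $\Phi$ from the menus of all block assignments that make one of its literals true.

A satisfying assignment of $\psi$ is encoded by a decreasing sequence, and hence by a staircase satisfying $\Phi$. Conversely, a staircase encodes at most one assignment to each block. If it satisfies $\Phi$, these assignments, extended arbitrarily to the other blocks, satisfy $\psi$. By Proposition~\ref{formula}, solving $\mathrm{Gap}_\lambda$ on $A_\Phi$ decides whether $\psi$ is unsatisfiable. Distances have $O(m\log\lambda)$ bits. So $|A_\Phi|$ and the construction time are at most $(\nu U)^\kappa$, for a constant $\kappa$ depending only on $\lambda$.

Taking $p=\nu$ proves the hardness in (i). For (ii), put $\alpha=\varepsilon_0/(2\kappa)$ and fix $p\ge1/\alpha$. With either encoding, the construction and the supposed algorithm together take time $2^{\varepsilon_0\nu/2}\nu^{O(1)}$, contradicting ETH.

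For (iii), use the second encoding with $p=\lfloor\sqrt{\nu/\log_2\lambda}\rfloor$, for large $\nu$. Then $\Delta\le\lambda^p\le U\le k\le|A_\Phi|$, and $|A_\Phi|=2^{O(\sqrt\nu)}$. The supposed algorithm would decide $\psi$ in time $2^{o(\nu)}$.
\end{proof}

Parts (ii) and (iii) match, up to constant factors in the exponents, the exact algorithm of Corollary~\ref{opt}(iii) and, for $\Delta\le|A|$, the approximation scheme of Corollary~\ref{opt}(iv).

\section{Application: Transient faults}

Consider a B\"uchi objective with a nonempty accepting set $F$. Proposition 6.1 of \cite{MRT} gives a spacing between faults that suffices for a Lyapunov strategy to win. We compute the best possible tradeoff between spacing and deviation, while also allowing a persistent disturbance between the faults.

Let $\gamma\in\Gamma$ and let $N$ be a positive integer. A trace is \emph{$(\gamma,N)$-sparse} if the positions of any two transitions of magnitude greater than $\gamma$ differ by at least $N$. It is \emph{$(\gamma,\infty)$-sparse} if it has no such transition. The $N$-bounded disturbances of \cite{MRT} correspond to $\gamma=0$.

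Let $\rho(\gamma,N)$ be the least $r$ such that, from every state, some strategy ensures deviation at most $r$ on all its $(\gamma,N)$-sparse outcomes. The strategy in this definition may depend on $\gamma$, on $N$ and on the starting state.

\begin{theorem}\label{faults}
For a finite metric automaton with a nonempty B\"uchi set, there is one strategy, with at most $|\Gamma||Q|^2$ memory states, with the following property. From every starting state and for all $\gamma\in\Gamma$ and $1\le N\le\infty$, each outcome with a $(\gamma,N)$-sparse suffix has deviation at most $\rho(\gamma,N)$.

Moreover, $\rho(\gamma,N)=\rho(\gamma,\infty)$ for $N\ge|Q|$. The strategy and all values of $\rho$ can be computed in polynomial time.
\end{theorem}

\begin{proof}
Write $F^r=\{q:d(q,F)\le r\}$. Define $\rho'(\gamma,N)$ like $\rho(\gamma,N)$, but require only one visit to $F^r$. Clearly $\rho'\le\rho$, and $\rho'$ is nonincreasing in $N$.

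Let $r=\rho'(\gamma,\infty)$. In the reachability game restricted to transitions of magnitude at most $\gamma$, the system can force a visit to $F^r$ from every state. The usual memoryless attractor strategy does so within $|Q|-1$ steps. Every $(\gamma,|Q|)$-sparse trace contains $|Q|-1$ consecutive transitions of magnitude at most $\gamma$. Each such outcome of this strategy therefore visits $F^r$. Hence
\begin{equation}\label{collapse}
\rho'(\gamma,N)=\rho'(\gamma,\infty)\qquad\text{for all }N\ge|Q|.
\end{equation}

For $N\le|Q|$ and a radius $r$, define a \emph{$(\gamma,N)$-phase} using a timer in $\{0,\dots,N-1\}$, initially $0$. A transition of magnitude greater than $\gamma$ is a \emph{violation} if the timer is positive, and otherwise sets the timer to $N-1$. Every other transition decrements the timer if it is positive. The phase ends with the first transition that is a violation or starts in $F^r$.

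A trace has no violation exactly when it is $(\gamma,N)$-sparse. So the system can force the phase to end from every state if and only if $r\ge\rho'(\gamma,N)$. This is a reachability game on $Q\times\{0,\dots,N-1\}$. By trying the values of $d$ for $r$, we find in polynomial time both $\rho'(\gamma,N)$ and a strategy that ends the phase for this radius, using only the timer as memory.

Now run these phases in a fixed cyclic order over all $\gamma\in\Gamma$ and $N\le|Q|$, resetting the timer at each change of phase. This needs at most $|\Gamma||Q|^2$ memory states. Every phase ends, so each is run infinitely often.

Suppose that an outcome has a $(\gamma,N)$-sparse suffix with $N\le|Q|$. A $(\gamma,N)$-phase starting in that suffix contains no violation, so it visits $F^{\rho'(\gamma,N)}$. The deviation is therefore at most $\rho'(\gamma,N)$. If instead $N>|Q|$, the suffix is also $(\gamma,|Q|)$-sparse, and \eqref{collapse} gives the same bound.

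This strategy shows that $\rho\le\rho'$. Hence $\rho=\rho'$, and all the assertions follow.
\end{proof}

Under the assumptions of \cite{MRT}, we have $X_0=\{\epsilon\}$ and $F$ is nominally reachable from every state, so $\rho(0,\infty)=0$. The least $N$ with $\rho(0,N)=0$ is then at most $|Q|$, and it is the smallest fault spacing that any strategy tolerates from all states. The strategy of Theorem~\ref{faults} tolerates this spacing. It also achieves the asymptotic gain $\gamma\mapsto\rho(\gamma,\infty)$, which is pointwise least among the peak or asymptotic gains achievable from all states.

\section{Discussion}

On finite metric automata, Lyapunov functions indexed by staircases certify every achievable gain. Degradation and recovery turn out to have different costs. Optimal degradation needs at most $|\Gamma|$ memory states and polynomial time for every parity objective. Recovery through $m$ levels needs $\binom{m+k-1}{k}$ memory states in the worst case, and is coNP-complete when both parameters are unbounded.

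Some questions remain. We have shown the memory bound $hB(m,k)$ to be exact for $h=1$, but not for general gains of both arguments. Theorem~\ref{faults} concerns B\"uchi objectives only, and we have not determined the corresponding tradeoff for parity objectives. Finally, our algorithms take an explicit finite automaton. Applying them to continuous plants would require bounds on how gains change under finite abstraction.

\end{document}
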